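\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\he}{\mathsf{e}}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\artanh}{artanh}

\title{The Exact Power Cost of an Unrestricted Prior\\ in High Dimensional Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
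\begin{document}
\maketitle

\begin{abstract}
Genome-wide mediation studies test a composite null hypothesis for each of a large number $m$ of pathways. The local false discovery rate procedure MLFDR of Roy and Zhang controls the false discovery rate (FDR) asymptotically, provided that the effects follow a Gaussian mixture prior of known order. We determine how much power must be given up to remove this proviso. Running the same step-up rule on upper confidence limits for the local FDRs controls the FDR in finite samples for every prior. On a nonparametric class that contains the Gaussian priors of MLFDR, we show that its power falls short of the oracle's by $(C+o(1))/\sqrt{\log m}$, and we give $C$ explicitly. We also prove a matching bound at each prior of the class. No procedure that controls the expected excess of false discoveries over Gaussian mixtures of all orders has a smaller constant. The same holds for FDR control, under conditions that rule out gains from randomizing the level. One procedure is therefore optimal to second order at all of these priors simultaneously.
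\end{abstract}

\section{Introduction}
An exposure such as smoking may change the expression of a gene by changing DNA methylation. Studies of this mechanism screen hundreds of thousands of candidate pathways. In the regression formulation of \citet{baron}, pathway $i$ has an exposure--mediator coefficient $\alpha_i$ and a mediator--outcome coefficient $\beta_i$, and the null hypothesis is $\alpha_i\beta_i=0$. Tests calibrated on the least favorable part of this null are very conservative. HDMT \citep{dai} and DACT \citep{liu} gain power by estimating how the hypotheses divide among the component nulls.

\citet{roy} went further and used the local FDR, whose optimality for the marginal FDR was shown by \citet{suncai}. Their procedure, MLFDR, fits a Gaussian mixture prior and applies a step-up rule to the fitted local FDRs. Their main theorem states that the FDR is asymptotically at most the nominal level. It requires the prior to be a Gaussian mixture of the fitted order, the fit to be an approximate maximum likelihood estimate, and both $m$ and the sample size $n$ to diverge. It makes no statement about power.

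The form of the prior is rarely known, and it matters: it is the Gaussian shape that lets MLFDR tell exact zeros from very small effects. This article finds the best power that can be achieved when the guarantee may not rely on that shape. Our contributions are the following.
\begin{enumerate}
\item We study a variant of MLFDR that controls the FDR for every prior and every $m\ge3$, $n\ge2$ (Theorem~\ref{thm1}). This step is elementary.
\item We show that it loses at most $(C+o(1))\,m/\sqrt{\log m}$ true discoveries relative to the oracle, with an explicit constant $C$ (Theorem~\ref{thm2}). The constant depends on the non-null density on the two axes and also on its tails. The procedure knows neither.
\item We show that the constant cannot be improved (Theorem~\ref{thm3}). The bound holds at each fixed prior, and it applies even to procedures tailored to that prior.
\end{enumerate}

Section~\ref{overview} describes the method and the result informally. Section~\ref{methods} gives the model and the procedure, and Section~\ref{theory} states the theorems. All proofs are in Section~\ref{supp}.

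We close by relating the result to other work. For composite nulls, \citet{deng} obtain finite-sample FDR control by masking, while \citet{xu} and \citet{liulin} give recent procedures with asymptotic control. The last of these is nonparametric and has minimax properties, but its rejection regions are based on the maximum $p$-value. \citet{heller} and \citet{nie} characterize optimal power in the two-group model, and the latter attain it to first order with a data-driven rule. Logarithmic rates are known for estimating the null proportion under Gaussian noise \citep{caijin,gugu,carp}. We are not aware of an earlier result that identifies the second-order term of the optimal power.

Several of our tools are borrowed. Maximizing over a confidence set and paying for its error probability is the device of \citet{berger}. Confidence limits for posterior quantities formed in this way are the $F$-localization intervals of \citet{iw}, and the one-sided viewpoint goes back to \citet{donoho}. Hermite function expansions around a Gaussian prior were used by \citet{kim} and \citet{pw}, and Gauss quadrature was used to imitate a Gaussian prior by \citet{wv}. Lemmas~\ref{major} and~\ref{quad} are a noisy version of the classical fact that the Christoffel function is the largest atom compatible with given moments \citep{akh}.

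\section{Method Overview}\label{overview}
MLFDR computes each local FDR under one fitted prior. We replace this number by the largest local FDR over all priors that are compatible with the data, and we keep the step-up rule. We call the result UMLFDR, for upper-limit MLFDR.

The cost of doing so has a simple description. The null set consists of the two coordinate axes. Up to second order, a valid procedure must count as null the non-null mass in a thin strip around each axis, and UMLFDR counts no more than that. Suppose that one coordinate is observed with noise variance $s$, and that its non-null effects have the tails of a normal law with variance $\kappa$. Then the strip has total width $\omega(s,\kappa)/\sqrt{\log m}$, where
\begin{equation}\label{omega}
\omega(s,\kappa)=2\pi\left(\frac{s\kappa}{s+\kappa}\cdot\frac{\artanh\tau}{\tau}\right)^{1/2},
\qquad \tau=\left(\frac{s}{s+2\kappa}\right)^{1/2}.
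\end{equation}
For tails heavier than Gaussian we use the limit $\omega(s,\infty)=2\pi\sqrt s$. For example, $\omega(1,1)\approx4.74$ and $\omega(1,\infty)\approx6.28$.

\section{Methods}\label{methods}
\subsection{The Mediation Model}
As in \citet{roy}, we observe $n\ge2$ independent samples from
\[
M_i=X\alpha_i+e_i,\qquad Y_i=M_i\beta_i+X\gamma_i+\epsilon_i,\qquad i=1,\dots,m.
\]
The errors are independent centered normal variables, independent of $X$, with known variances $\sigma_{i,a}^2$ and $\sigma_{i,b}^2$. The vectors $\theta_i=\sqrt n(\alpha_i,\beta_i)$ are drawn independently from a prior $G$ on $\R^2$, independently of the exposure and the errors. Hypothesis $i$ is null when $\theta_i\in\N=\{(x,y):xy=0\}$.

Let $Z_i=\sqrt n(\hat\alpha_i,\hat\beta_i)$ be the scaled least squares estimates. Let $\mathbf P$ be the projection orthogonal to the exposure vector $\mathbf X\neq0$. We condition throughout on $\mathbf X$ and on the residuals $\mathbf P\mathbf M_i=\mathbf P\mathbf e_i$, which are independent of the $\theta_i$. The pairs $(\theta_i,Z_i)$ are then independent, and
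\begin{equation}\label{model}
Z_i\mid\theta_i\sim N(\theta_i,\operatorname{diag}\bs_i),\qquad
\bs_i=(\sigma_{i1}^2,\sigma_{i2}^2)=\left(\frac{n\sigma_{i,a}^2}{\mathbf X'\mathbf X},\frac{n\sigma_{i,b}^2}{\mathbf M_i'\mathbf P\mathbf M_i}\right).
\end{equation}

A procedure is a possibly randomized function $(d_1,\dots,d_m)\in\{0,1\}^m$ of $(Z_i,\bs_i)_{i\le m}$. With $R=\sum_id_i$ and $V=\sum_id_i\one\{\theta_i\in\N\}$, put
\[
\FDR_G=\E_G\frac{V}{R\vee1},\qquad \Pow_G=\frac1m\E_G(R-V).
\]
Write $\phi_s$ for the $N(0,s)$ density and $\phi_{\bs}$ for the $N(0,\operatorname{diag}\bs)$ density. Define
\[
f_{G,\bs}=\phi_{\bs}*G,\qquad f^0_{G,\bs}=\phi_{\bs}*(G|_{\N}),\qquad
\lfdr_{G,\bs}=f^0_{G,\bs}/f_{G,\bs}.
\]
Thus $\Lambda_i=\lfdr_{G,\bs_i}(Z_i)$ is the posterior probability of the $i$th null given all the $Z_j$.

Let $\mathcal G$ be the set of priors in the composite alternative model of \citet{roy}, of any order. These are the finite mixtures of products $G_1\otimes G_2$ in which each factor is either $\delta_0$ or a nondegenerate normal law. From now on $m\ge3$, $L=\log m$, and $q\in(0,1)$ is the nominal level.

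\subsection{A Confidence Set for the Prior}
We smooth the observations to a common noise level. For $\bv=(v_1,v_2)$ let
\[
I_{\bv}=\{i:\sigma_{ij}^2\le v_j-1/L,\ j=1,2\},\qquad
\hat f_{\bv}(z)=\frac1{|I_{\bv}|}\sum_{i\in I_{\bv}}\phi_{\bv-\bs_i}(z-Z_i).
\]
Then $\E_G\hat f_{\bv}=f_{G,\bv}$. Let $\mathcal S$ consist of the pairs $\bv=(k_1/L,k_2/L)$, with integers $1\le k_j\le L^2$, for which $|I_{\bv}|\ge m/L$.

Let $\mathcal B=[-L^2,L^2]^2$. We use the Hellinger distance with the complement of $\mathcal B$ merged into one cell:
\[
\mathfrak h^2(f,f')=\int_{\mathcal B}(\sqrt f-\sqrt{f'})^2
+\Big\{\Big(\int_{\mathcal B^c}f\Big)^{1/2}-\Big(\int_{\mathcal B^c}f'\Big)^{1/2}\Big\}^2 .
\]
The confidence set is the convex set of priors
\begin{equation}\label{conf}
\CC=\{G':\mathfrak h(\hat f_{\bv},f_{G',\bv})\le r_m\text{ for all }\bv\in\mathcal S\},
\qquad r_m^2=\frac{5L^{11}}{qm}.
\end{equation}

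\subsection{Step-Up Procedure Based on Local FDR}
\subsubsection*{Oracle Procedure}
The oracle of \citet{roy} knows $G$. It rejects the hypotheses with the $k$ smallest $\Lambda_i$, for the largest $k$ at which their average is at most $q$.

\subsubsection*{Adaptive Procedure}
UMLFDR is given in Algorithm~\ref{alg}. The suprema in it are taken over sections of a Borel set, so they are universally measurable.

\begin{algorithm}[h]
\caption{UMLFDR at level $q$}\label{alg}
\begin{algorithmic}[1]
\State Form the set $\CC$ in \eqref{conf}.
\State Compute $U_i=\sup_{G'\in\CC}\lfdr_{G',\bs_i}(Z_i)$, with $U_i=1$ if $\CC$ is empty.
\State Sort these values as $U_{(1)}\le\dots\le U_{(m)}$, breaking ties by index.
\State Let $\hat k$ be the largest $k\ge0$ with $\sum_{i\le k}U_{(i)}\le(q-q/L)k$.
\State Reject the hypotheses corresponding to $U_{(1)},\dots,U_{(\hat k)}$.
\end{algorithmic}
\end{algorithm}

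\section{Theoretical Properties}\label{theory}
Error control needs nothing beyond model \eqref{model}. For the results on power we fix $G$ and $q$, let $m\to\infty$, and use the following conditions. The letters $c$ and $C$ denote positive constants that may change from line to line.

\medskip\noindent
\textbf{(A1) Stable variances.} All $\bs_i$ lie in $[c,C]^2$. Their empirical law is within Wasserstein distance $W_1=o(L^{-1/2})$ of a fixed law $\mathcal H$. Also $\min_i\sigma_{ij}^2\to\underline s_j$, the left endpoint of the support of the $j$th marginal of $\mathcal H$.

\medskip\noindent
\textbf{(A2) Non-null density.} Off $\N$, the prior has a density $g$ that is continuous and positive on $\R^2$. Moreover $g(\theta)\le Ce^{-c|\theta|}$ and $\int e^{c|\theta|}dG<\infty$.

\medskip\noindent
\textbf{(A3) Tail indices.} For some $\kappa_1,\kappa_2\in(0,\infty]$ the following statements hold, as do their versions with the coordinates exchanged and $\kappa_2$ in place of $\kappa_1$.
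\begin{itemize}
\item[(A3$+$)] For each finite $\kappa>\kappa_1$, both $\int e^{x^2/(2\kappa)}dG$ and $\sup_xe^{x^2/(2\kappa)}\int g(x,y)\,dy$ are finite.
\item[(A3$-$)] For each $0<\kappa<\kappa_1$ and $K<\infty$, $\inf_{x\in\R,\,|y|\le K}e^{x^2/(2\kappa)}g(x,y)>0$.
\end{itemize}

To state the last condition, draw $\bs\sim\mathcal H$ and $\theta\sim G$ independently, draw $Z\sim N(\theta,\operatorname{diag}\bs)$, and set $\Lambda=\lfdr_{G,\bs}(Z)$.

\medskip\noindent
\textbf{(A4) Critical point.} $\PP(\Lambda<q)>0$ and $q<G(\N)$.

\medskip
In the structural model, $\sigma_{i2}^2$ is distributed as $(\sigma_{i,b}^2/\sigma_{i,a}^2)\,n/\chi^2_{n-1}$. So if $\log m=o(n)$ and $0<\E X^4<\infty$, then (A1) holds in probability whenever it holds for the limiting variances. A Gaussian mixture prior of \citet{roy} with positive weights satisfies (A2) and (A3), with $\kappa_j$ the largest component variance in coordinate $j$. Laplace components give $\kappa_j=\infty$. The first half of (A4) is their critical point assumption, and the second half says that rejecting everything is not allowed.

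By Lemma~\ref{basic} below, there is a unique $t\in(q,1)$ with $\E[(\Lambda-q)\one\{\Lambda\le t\}]=0$. This is the limiting oracle cutoff. Put
\[
p=\PP(\Lambda\le t),\qquad \Pi=(1-q)p,\qquad \lambda=\frac{1-t}{t-q},\qquad \omega_j=\omega(\underline s_j,\kappa_j).
\]
With $\varpi(x,y)=\PP(\Lambda\le t\mid\theta=(x,y))$, define the positive constant
\begin{equation}\label{D}
D=\omega_1\int g(0,y)\,\varpi(0,y)\,dy+\omega_2\int g(x,0)\,\varpi(x,0)\,dx .
\end{equation}

\begin{theorem}\label{thm1}
For every $m\ge3$, all variances $\bs_i$ and every prior $G$, UMLFDR satisfies
\[
\FDR_G\le q\qquad\text{and}\qquad \E_G(V-qR)\le qm/L .
\]
\end{theorem}

\begin{theorem}\label{thm2}
Under (A1), (A2), (A3$+$) and (A4), the oracle has power $\Pi+o(L^{-1/2})$, and UMLFDR satisfies
\[
\Pow_G\ge\Pi-\frac{\lambda D+o(1)}{\sqrt{\log m}} .
\]
\end{theorem}

The converse needs some care when the criterion is the FDR alone. If the oracle's power is not concave in the level, then even the oracle can be beaten at first order by tossing a coin between two levels \citep{nie}. We exclude this in either of two ways: by asking that $R$ be concentrated, or by the following condition on $G$. For $x\in(0,1]$, let $t_x$ be the $x$-quantile of $\Lambda$, let $q_x=\E[\Lambda\mid\Lambda\le t_x]$, and let $J(x)=x(1-q_x)-\lambda p\,q_x$.

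\medskip\noindent
\textbf{(T) Tangent condition.} $J(p)>0$, and $J(x)<J(p)$ for all $x\neq p$.

\medskip\noindent
This says that the origin and the rest of the oracle curve $\{(q_x,x(1-q_x))\}$ lie strictly below the tangent at $(q,\Pi)$.

\begin{theorem}\label{thm3}
Assume (A1), (A2), (A3$-$) and (A4). Consider any sequence of procedures, possibly depending on $G$, that satisfies one of the following:
\begin{itemize}
\item[(a)] $\sup_{G'\in\mathcal G}\E_{G'}(V-qR)\le o(mL^{-1/2})$;
\item[(b)] $\sup_{G'\in\mathcal G}\FDR_{G'}\le q+o(L^{-1/2})$, and $\E_G|R-\E_GR|=o(mL^{-1/2})$;
\item[(c)] $\sup_{G'\in\mathcal G}\FDR_{G'}\le q+o(L^{-1/2})$, and (T) holds.
\end{itemize}
Then
\[
\Pow_G\le\Pi-\frac{\lambda D+o(1)}{\sqrt{\log m}} .
\]
\end{theorem}

UMLFDR satisfies (a) by Theorem~\ref{thm1}, so the two bounds meet.

\begin{corollary}
Under (A1)--(A4),
\[
\sqrt{\log m}\,\{\Pow_G(\mathrm{oracle})-\Pow_G(\mathrm{UMLFDR})\}\longrightarrow\lambda D,
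\]
and no procedure covered by Theorem~\ref{thm3} has a smaller limit inferior.
\end{corollary}

For example, take the four-component model of \citet{roy}, with non-null laws $N(\mu_1,\kappa_1)$ and $N(\mu_2,\kappa_2)$ and a proportion $\pi_{11}$ of mediators. Let $H_{01}$ be the state in which only $\alpha_i$ vanishes, and $H_{10}$ the state in which only $\beta_i$ does. Then \eqref{D} becomes
\[
D=\pi_{11}\big\{\omega_1\phi_{\kappa_1}(\mu_1)\,\PP(\Lambda\le t\mid H_{01})
+\omega_2\phi_{\kappa_2}(\mu_2)\,\PP(\Lambda\le t\mid H_{10})\big\}.
\]
The loss is thus incurred even when this simplest model is true. Selecting the order of the mixture from the data cannot avoid it while keeping the guarantees in Theorem~\ref{thm3}.

\begin{rem}
The expansion is asymptotic, and the radius $r_m$ is far too large for practical $m$. The proofs apply to any subset of $\CC$ with coverage $1-q/L$, such as the one in which $r_m$ is replaced by the exact quantile under $G'$. We do not study computation or numerical performance. If (A3$+$) and (A3$-$) hold only with different indices, as for a correlated normal density $g$, the theorems still give the exact order $(\log m)^{-1/2}$, but the two constants differ.
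\end{rem}

\section{Supplementary Materials}\label{supp}
Expectations without a subscript are under $G$, and $\|\cdot\|$ is the total variation norm. Let $\nu$ be the measure on $\N$ with density $\omega_1g(0,y)$ on $\{x=0\}$ and $\omega_2g(x,0)$ on $\{y=0\}$. Set
\[
\Delta_i=\frac{\phi_{\bs_i}*\nu}{f_{G,\bs_i}}(Z_i),\qquad \Delta=\frac{\phi_{\bs}*\nu}{f_{G,\bs}}(Z).
\]
By Fubini's theorem, $D=\E[\Delta\one\{\Lambda\le t\}]$.

\subsection{Properties of the Step-Up Procedure}
\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $\bv\in\mathcal S$. Each summand of $\hat f_{\bv}(z)$ lies in $[0,L]$, so $\operatorname{Var}\hat f_{\bv}(z)\le L^2f_{G,\bv}(z)/m$. Similarly, the variance of $\int_{\mathcal B^c}\hat f_{\bv}$ is at most $L/m$ times its mean. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$,
\[
\E\,\mathfrak h^2(\hat f_{\bv},f_{G,\bv})\le(4L^6+L)/m\le5L^6/m .
\]
As $|\mathcal S|\le L^4$, Markov's inequality gives $\PP(G\notin\CC)\le q/L$.

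On $\{G\in\CC\}$ we have $\Lambda_i\le U_i$ for all $i$, and hence
\[
\E[V\mid Z_1,\dots,Z_m]=\sum_id_i\Lambda_i\le(q-q/L)R .
\]
On the complement we use $V\le R\le m$. Both claims follow.
\end{proof}

Define $A(x)=\E(x-\Lambda)_+$, $\hat A(x)=m^{-1}\sum_i(x-\Lambda_i)_+$ and $\eta=\sup_{x\in[0,1]}|\hat A(x)-A(x)|$. Let $I$ be an independent uniform index in $\{1,\dots,m\}$.

\begin{lemma}\label{basic}
Under (A1), (A2) and (A4), the following hold.
\begin{itemize}
\item[(i)] The law of $\Lambda$ has no atoms and its support is an interval. There is $t\in(q,1)$ such that $\E[(\Lambda-q)\one\{\Lambda\le x\}]$ is negative for $x\in[q,t)$ and positive for $x\in(t,1]$.
\item[(ii)] $\E\eta=o(L^{-1/2})$.
\item[(iii)] $(\Lambda_I,\Delta_I)$ converges in law to $(\Lambda,\Delta)$, and $\Delta_I$ is uniformly integrable.
\item[(iv)] For any procedure, put $\Reg=\E[(t-\Lambda_I)_+-d_I(t-\Lambda_I)]\ge0$. Then
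\begin{gather}
\Pow_G=\Pi-(1+\lambda)\Reg+\lambda\,\E(V-qR)/m+o(L^{-1/2}),\label{ident}\\
\liminf_m\{K\,\Reg+\E[d_I\Delta_I]\}\ge D_K\quad\text{for every }K>0,\label{minK}
\end{gather}
where $D_K=\E\min\{K(t-\Lambda)_+,\Delta\}$ increases to $D$ as $K\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\lfdr_{G,\bs}$ is real analytic. If it were constant, Fourier uniqueness would make $G|_{\N}$ a multiple of $G$, which contradicts $0<G(\N)<1$. So, given $\bs$, the law of $\Lambda$ has no atoms, and its support is an interval with the mean $G(\N)$ in its interior. Both properties pass to the mixture over $\bs$. The function of $x$ in the statement is therefore continuous. By (A4) it is negative at $q$ and positive at $1$, and it increases strictly from $q$ to the right end of the support.

(ii) Since $\hat A$ is the integral of an empirical distribution function, $\E\sup|\hat A-\E\hat A|\le m^{-1/2}$. Also $\E(x-\Lambda_i)_+=\int(xf_{G,\bs_i}-f^0_{G,\bs_i})_+$ is Lipschitz in $\bs_i$ uniformly in $x$, because $\bs\mapsto\phi_{\bs}\in L^1$ is Lipschitz on $[c,C]^2$. Now apply (A1).

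(iii) The pair $(\bs_I,Z_I)$ converges in law to $(\bs,Z)$, and $(\Lambda,\Delta)$ is a continuous function of it. Uniform integrability follows because $\Delta_I\ge0$ and $\E\Delta_I=\E\Delta=\|\nu\|$.

(iv) We have $1-\Lambda_I=(1+\lambda)(t-\Lambda_I)+\lambda(\Lambda_I-q)$ and $(1+\lambda)A(t)=\Pi$. Multiplying by $d_I$, taking expectations and using (ii) gives \eqref{ident}. Next, $\Reg\ge\E[(1-d_I)(t-\Lambda_I)_+]$. Hence the expression in \eqref{minK} is at least $\E\min\{K(t-\Lambda_I)_+,\Delta_I\}$, which tends to $D_K$ by (iii). Monotone convergence and (i) give $D_K\uparrow D$.
\end{proof}

\subsection{Hermite Function Details}
Let $\he_0,\he_1,\dots$ be the orthonormal Hermite functions on $\R$. Thus $\he_j(u)$ is $e^{-u^2/2}$ times a polynomial of degree $j$. Put $K_k(u)=\sum_{j<k}\he_j(0)\he_j(u)$. We use the following classical facts \citep[Chapters 5 and 8 and Problem 23]{szego}:
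\begin{gather}
\sup_u|\he_j(u)|\le C(1+j)^{-1/12},\qquad \he_{2l+1}(0)=0,\qquad \he_{2l}(0)^2\sim\frac1{\pi\sqrt l},\label{hsup}\\
uK_k(u)=\sqrt{k/2}\,\{\he_k(u)\he_{k-1}(0)-\he_{k-1}(u)\he_k(0)\},\label{CD}\\
\sum_{j\ge0}r^j\he_j(u)\he_j(w)=\frac1{\sqrt{\pi(1-r^2)}}\exp\left\{\frac{4ruw-(1+r^2)(u^2+w^2)}{2(1-r^2)}\right\},\quad0<r<1.\label{mehler}
\end{gather}
In particular, $\int K_k^2=K_k(0)\sim\sqrt{2k}/\pi$.

For $s,\kappa\in(0,\infty)$, take $\tau$ from \eqref{omega} and set
\[
\rho=\frac{1-\tau}{1+\tau},\qquad \xi^2=\frac{s\kappa}{(s+\kappa)\tau},\qquad \zeta^2=2\tau(s+\kappa).
\]
With $r=\sqrt\rho$, $u=x/\xi$ and $w=z/\zeta$, the exponent in Mehler's formula \eqref{mehler} is
\[
-\frac{(s+\kappa)x^2}{2s\kappa}+\frac{xz}{s}-\frac{(s+2\kappa)z^2}{4s(s+\kappa)} .
\]
With $r=\rho$ and $u=w=z/\zeta$, it is $-z^2/\{2(s+\kappa)\}$. Hence there are constants $c_0,c_1>0$ such that
\begin{align}
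\phi_\kappa(x)\phi_s(z-x)&=c_0\,\phi_{s+\kappa}(z)^{1/2}\sum_j\rho^{j/2}\he_j(x/\xi)\he_j(z/\zeta),\label{svd}\\
\sum_j\rho^j\he_j(z/\zeta)^2&=c_1\phi_{s+\kappa}(z).\label{diag}
\end{align}
Finally, $\log(1/\rho)=2\artanh\tau$. So for fixed $a>0$ and $k=aL/(4\artanh\tau)+O(1)$,
\begin{equation}\label{scale}
\rho^{-2k}\asymp m^a,\qquad \frac{\sqrt2\,\xi}{K_k(0)}\sim\frac{\omega(s,\kappa)}{\sqrt{aL}} .
\end{equation}

The first lemma bounds an atom at zero from above by a quantity that can be estimated.

\begin{lemma}\label{major}
Fix $s>0$, $\kappa\in(0,\infty]$ and $a\in(0,1)$. For large $m$ there are bounded functions $\psi$ such that $h=\phi_s*\psi$ has the following properties.
\begin{itemize}
\item[(i)] $h\ge0$ and $h(0)=1$.
\item[(ii)] The measures $\sqrt L\,h(x)e^{-x^2/(2\kappa)}dx$ converge weakly to $a^{-1/2}\omega(s,\kappa)\delta_0$.
\item[(iii)] If $\kappa<\infty$, then $\|\psi\|_\infty\le Cm^a$ and $\int\psi^2\phi_{s+\kappa}\le Cm^a$. If $\kappa=\infty$, then $\|\psi\|_\infty^2\le m^a$.
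\end{itemize}
\end{lemma}

\begin{proof}
If $\kappa=\infty$, let $b=(aL/s)^{1/2}$ and $\psi(z)=b^{-1}\int(1-|u|/b)_+e^{su^2/2}\cos(uz)\,du$. Then $|\psi|\le m^{a/2}$ and $h(x)=\sin^2(bx/2)/(bx/2)^2$. This Fej\'er kernel has integral $2\pi/b$ and concentrates at zero, as required.

Let $\kappa<\infty$ and take $k$ as in \eqref{scale}. Define
\[
S(x)=\left\{\frac{K_k(x/(\sqrt2\,\xi))}{K_k(0)}\right\}^2,\qquad h(x)=e^{x^2/(2\kappa)}S(x).
\]
Property (i) is clear, and $\int S=\sqrt2\,\xi/K_k(0)$. By \eqref{hsup} and \eqref{CD}, $S(x)\le Ck^{-2/3}x^{-2}$. Together with \eqref{scale}, this proves (ii).

The function $S$ is $e^{-x^2/(2\xi^2)}$ times a polynomial of degree less than $2k$, so $S(x)=\sum_{j<2k}b_j\he_j(x/\xi)$. The Cauchy--Schwarz inequality gives $S\le Ck/K_k(0)$. Therefore $\sum b_j^2=\xi^{-1}\int S^2\le Ck/K_k(0)^2\le C$. Put
\[
\psi(z)=\frac{\phi_\kappa(0)}{c_0\zeta}\,\phi_{s+\kappa}(z)^{-1/2}\sum_{j<2k}b_j\rho^{-j/2}\he_j(z/\zeta).
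\]
By \eqref{svd} and orthonormality, $\phi_s*\psi=h$ and $\int\psi^2\phi_{s+\kappa}\le C\rho^{-2k}$. By Cauchy--Schwarz and \eqref{diag}, $\psi^2\le C\sum_{j<2k}b_j^2\rho^{-2j}\le C\rho^{-4k}$. Now (iii) follows from \eqref{scale}.
\end{proof}

The second lemma shows that an atom of the same size can be created without being detected.

\begin{lemma}\label{quad}
Fix $s,\kappa\in(0,\infty)$, $a>1$ and a polynomial $P$. There are finitely supported positive measures $Q=Q_m$ with $\sqrt L\,Q\{0\}\to a^{-1/2}\omega(s,\kappa)$ for which the signed measure $\Xi=P\phi_\kappa\cdot(Q-\mathrm{Leb})$ satisfies
\[
\sup_{s'\ge s}\int\frac{(\phi_{s'}*\Xi)^2}{\phi_{s'+\kappa}}\le m^{-a+o(1)} .
\]
\end{lemma}

\begin{proof}
Take an odd $k$ as in \eqref{scale}. Let $u_1,\dots,u_k$ be the zeros of $\he_k$ and put $W_l=1/\sum_{j<k}\he_j(u_l)^2$. One zero is $0$, and all satisfy $u_l^2\le2k+1$. The Gauss--Hermite sum $\sum_lW_le^{-u_l^2}f(u_l)$ equals $\int f(u)e^{-u^2}du$ for polynomials $f$ of degree less than $2k$ \citep[Chapters 3 and 6]{szego}.

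If $f^{(2k)}\ge0$, the sum is at most the integral, because the Hermite interpolant of $f$ at the nodes lies below $f$. Taking $f(u)=e^{(1-1/k)u^2}$ gives $\sum_lW_l\le e^3\sqrt{\pi k}$.

Let $Q$ put mass $\sqrt2\,\xi W_l$ at $\sqrt2\,\xi u_l$. Then $Q\{0\}=\sqrt2\,\xi/K_k(0)$, which has the stated asymptotics. The numbers
\[
b_j=\int P(x)\he_j(x/\xi)\,d(Q-\mathrm{Leb})(x)
\]
vanish for $j<2k-\deg P$. For the other $j$ we have $|b_j|\le Cj^C$. For the integral against $Q$, this follows from \eqref{hsup} and the bounds on the nodes and weights. For the Lebesgue integral, it follows from Cauchy--Schwarz and the recurrence $\sqrt2\,u\he_j=\sqrt{j+1}\,\he_{j+1}+\sqrt j\,\he_{j-1}$.

Integrating \eqref{svd} term by term and applying Parseval's identity gives
\[
\int\frac{(\phi_s*\Xi)^2}{\phi_{s+\kappa}}=c_0^2\zeta\sum_j\rho^jb_j^2\le Ck^C\rho^{2k}=m^{-a+o(1)} .
\]
By Cauchy--Schwarz, convolving both $\phi_s*\Xi$ and $\phi_{s+\kappa}$ with $\phi_{s'-s}$ does not increase the integral.
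\end{proof}

\subsection{Theory}
The next two propositions show that the amount by which $\Lambda_i$ must be inflated is $\Delta_i/\sqrt L$.

\begin{proposition}\label{upper}
Under (A1), (A2) and (A3$+$), we have $\E T_m\to0$, where
\[
T_m=\one\{G\in\CC\}\,\frac1m\sum_i\big\{\sqrt L(U_i-\Lambda_i)-\Delta_i\big\}_+ .
\]
\end{proposition}

\begin{proof}
We work on $\{G\in\CC\}$ with $m$ large. All bounds are uniform in $G'\in\CC$.

\textbf{Step 1: Linear functionals.}
Fix $\bv$ with $\mathcal H\{s_1<v_1,\,s_2<v_2\}>0$. By (A1), rounding $\bv$ down to the grid gives a point $\bv'\in\mathcal S$. Thus $\mathfrak h(f_{G',\bv'},f_{G,\bv'})\le2r_m$. By (A2), $f_{G,\bv'}$ has mass at most $Ce^{-cL^2}\le r_m^2$ outside $\mathcal B$, so $f_{G',\bv'}$ has mass at most $9r_m^2$ there. Convolution contracts the Hellinger distance, and hence
\[
\int\big(\sqrt{f_{G',\bv}}-\sqrt{f_{G,\bv}}\big)^2\le14r_m^2 .
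\]
Write $f'-f=2\sqrt f(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2$. For every bounded $\Psi$ we obtain
\begin{equation}\label{func}
\Big|\int(\phi_{\bv}*\Psi)\,d(G'-G)\Big|\le8r_m\Big(\int\Psi^2f_{G,\bv}\Big)^{1/2}+14r_m^2\|\Psi\|_\infty .
\end{equation}
Recall that $r_m=m^{-1/2+o(1)}$.

\textbf{Step 2: Slow functions.}
Let $B=L^{1/3}$. Call a real function on $\R$ or $\R^2$ \emph{slow} if it is the Fourier transform of a complex measure of total variation at most $C$, supported in $[-2B,2B]$ in each coordinate. For fixed variances, a slow function is the Gaussian convolution of a function bounded by $Ce^{CB^2}=m^{o(1)}$. By \eqref{func}, its integrals under $G'$ and $G$ differ by at most $m^{-1/2+o(1)}$.

Fix $z\in\R^2$ and $\bs\in[c,C]^2$, and let $\ell(\theta)=\phi_{\bs}(z-\theta)$. Truncate the Fourier integral of $\ell$ to $[-B,B]^2$ and add a constant $\delta_m=Ce^{-cB^2}$. This gives a slow function $u$ with $\ell\le u\le\ell+2\delta_m$, uniformly in $z$ and $\bs$. Note that $\delta_m$ decays faster than any power of $1/L$, but more slowly than any power of $1/m$. In particular,
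\begin{equation}\label{den}
f_{G',\bs}(z)\ge f_{G,\bs}(z)-3\delta_m .
\end{equation}

\textbf{Step 3: A majorant for the composite null.}
Fix $a\in(0,1)$ and $v_j>\underline s_j$. Fix a finite $\kappa_j'>\kappa_j$, or put $\kappa_j'=\infty$ if $\kappa_j=\infty$. Let $h_j,\psi_j$ be given by Lemma~\ref{major} for $(v_j,\kappa_j',a)$.

Inclusion--exclusion over the two axes would involve the product $h_1(x)h_2(y)$, which \eqref{func} cannot control. We join the axes with a slow function instead. Let $F(x)=\sin^2(Bx/2)/(Bx/2)^2$ and define
\[
\mathsf M(x,y)=h_1(x)\{1-F(y)\}u(0,y)+h_2(y)\{1-F(x)\}u(x,0)+F(x)F(y)u(x,y).
\]
Since $0\le F\le1$ and $F(0)=h_j(0)=1$, we have $\mathsf M\ge0$ everywhere and $\mathsf M=u$ on $\N$.

The last term of $\mathsf M$ is slow. For the first term, take $\bv=(v_1,\bar v)$, where $\bar v$ is a constant exceeding the bound in (A1). That term equals $\phi_{\bv}*(\psi_1\otimes\chi)$ with $|\chi|\le m^{o(1)}$. If $\kappa_1'<\infty$, the first marginal of $f_{G,\bv}$ at $z_1$ is at most
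\[
\sup_x\big\{\phi_{v_1}(z_1-x)e^{-x^2/(2\kappa_1')}\big\}\int e^{x^2/(2\kappa_1')}dG\le C\phi_{v_1+\kappa_1'}(z_1).
\]
So, whether or not $\kappa_1'$ is finite, Lemma~\ref{major}(iii) bounds the right side of \eqref{func} by $m^{-(1-a)/2+o(1)}$. The second term is symmetric. Hence $\int\mathsf M\,d(G'-G)\le\delta_m$.

Define a deterministic positive measure $\nu_m$ by
\[
\int f\,d\nu_m=\iint\{h_1(x)f(0,y)+h_2(y)f(x,0)+F(x)F(y)f(x,y)\}\,g(x,y)\,dx\,dy .
\]
Its third part has mass $O(B^{-2})=o(L^{-1/2})$. By (A2) and (A3$+$), the map $x\mapsto e^{x^2/(2\kappa_1')}g(x,\cdot)\in L^1(\R)$ is bounded and continuous, and likewise in the other coordinate. Lemma~\ref{major}(ii) then gives $\|\sqrt L\nu_m-\nu'\|\to0$. Here $\nu'$ is $\nu$ with $\omega_j$ replaced by $a^{-1/2}\omega(v_j,\kappa_j')$. In particular $\|\nu_m\|$ is bounded, and
\begin{equation}\label{num}
f^0_{G',\bs}(z)\le\int\mathsf M\,dG'\le\int_{\N}u\,dG+\int u\,d\nu_m+\delta_m
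\le f^0_{G,\bs}(z)+(\phi_{\bs}*\nu_m)(z)+C\delta_m .
\end{equation}

\textbf{Step 4: Conclusion.}
Local FDRs are at most one, so \eqref{den} gives $\lfdr_{G',\bs}\,f_{G,\bs}\le f^0_{G',\bs}+3\delta_m$. Combining this with \eqref{num} and $U_i\le1$ yields
\[
U_i-\Lambda_i\le\frac{\phi_{\bs_i}*\nu_m}{f_{G,\bs_i}}(Z_i)+\min\Big\{1,\frac{C\delta_m}{f_{G,\bs_i}(Z_i)}\Big\}.
\]
The last term has expectation at most $CL^4\delta_m+\PP(Z_i\notin\mathcal B)=o(L^{-1/2})$, uniformly in $i$. Therefore $\limsup\E T_m\le\|\nu'-\nu\|$. The left side does not depend on $(a,v_j,\kappa_j')$. Letting these tend to $(1,\underline s_j,\kappa_j)$ completes the proof.
\end{proof}

\begin{proposition}\label{lower}
Under (A1), (A2) and (A3$-$), there are priors $G_m$ with the following two properties. The laws of $(Z_1,\dots,Z_m)$ under $G_m$ and $G$ are at total variation distance $o(L^{-1/2})$. With $\Lambda_i'=\lfdr_{G_m,\bs_i}(Z_i)$,
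\[
\max_i\E_G\big(\Lambda_i+L^{-1/2}\Delta_i-\Lambda_i'\big)_+=o(L^{-1/2}).
\]
\end{proposition}

\begin{proof}
Fix $a>1$, $0<v_j<\underline s_j$, $0<\kappa_j'<\kappa_j$ and $\varepsilon\in(0,1)$. Let $E_\varepsilon=\{y:\varepsilon\le|y|\le1/\varepsilon\}$.

\textbf{Step 1: Two pieces of the non-null density.}
Put $u_1(y)=(1-\varepsilon)g(0,y)\one\{y\in E_\varepsilon\}/\phi_{\kappa_1'}(0)$. We claim that there is a polynomial $P_1\ge0$ with $P_1(0)=1$ such that $g_1(x,y)=P_1(x)\phi_{\kappa_1'}(x)u_1(y)$ satisfies
\begin{equation}\label{pieces}
g_1\le g\ \text{ everywhere},\qquad g_1\le g/2\ \text{ when }|x|\ge\varepsilon .
\end{equation}
Choose $\kappa''\in(\kappa_1',\kappa_1)$ and put $c'=1/(2\kappa_1')-1/(2\kappa'')>0$. The function
\[
\vartheta(x)=\inf_{y\in E_\varepsilon}e^{x^2/(2\kappa'')}g(x,y)/g(0,y)
\]
is bounded away from zero and tends to $1$ as $x\to0$. It suffices that $(1-\varepsilon)P_1(x)e^{-c'x^2}$ be at most $\vartheta(x)$ everywhere, and at most $\vartheta(x)/2$ for $|x|\ge\varepsilon$.

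For large $b$, these inequalities hold with a uniform positive margin when $P_1(x)$ is replaced by $\{\sin(bx)/(bx)\}^2$. The Taylor polynomials of $\sin(bx)/(bx)$ converge locally uniformly and are bounded by $e^{b|x|}$. Their squares therefore converge uniformly after multiplication by $e^{-c'x^2}$. One of these squares serves as $P_1$, which proves the claim.

Define $u_2$, $P_2$ and $g_2$ symmetrically. Where $g_1$ and $g_2$ are both positive, we have $|x|,|y|\ge\varepsilon$. So \eqref{pieces} gives $g_1+g_2\le g$.

\textbf{Step 2: The competing prior.}
Let $Q_j,\Xi_j$ be given by Lemma~\ref{quad} for $(v_j,\kappa_j',a,P_j)$, and set $\Xi=\Xi_1\otimes u_1+u_2\otimes\Xi_2$. The negative part of $\Xi$ has density $g_1+g_2$, so $G+\Xi$ is a positive measure. Its restriction to $\N$ is $G|_{\N}+\nu_m$. Here $\nu_m$ has density $(1-\varepsilon)Q_1\{0\}g(0,y)\one\{y\in E_\varepsilon\}$ on $\{x=0\}$, and the symmetric density on $\{y=0\}$.

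Write $f_i=f_{G,\bs_i}$. For large $m$, all $\sigma_{ij}^2\ge v_j$. By (A3$-$) we have $g\ge c\,\phi_{\kappa_1'}\otimes u_1$, and so
\[
f_i\ge c\,\phi_{\sigma_{i1}^2+\kappa_1'}\otimes(\phi_{\sigma_{i2}^2}*u_1).
\]
This bound, its symmetric version and Lemma~\ref{quad} give $\int(\phi_{\bs_i}*\Xi)^2/f_i\le m^{-a+o(1)}$, uniformly in $i$. By Cauchy--Schwarz, $\Xi(\R^2)^2$ obeys the same bound. Put
\[
G'=\frac{G+\Xi}{1+\Xi(\R^2)},\qquad f_i'=f_{G',\bs_i}.
\]
Then $\chi^2(f_i',f_i)\le m^{-a+o(1)}$. The two joint laws are thus at total variation distance at most $m^{-(a-1)/2+o(1)}$.

\textbf{Step 3: Local FDRs.}
Let $\Lambda_i'$ be computed under $G'$. Since $f^0_{G',\bs_i}\le f_i'$,
\[
\E_G\Big|\Lambda_i'-\frac{f^0_{G',\bs_i}}{f_i}(Z_i)\Big|\le\int|f_i-f_i'|\le m^{-a/2+o(1)} .
\]
Also $\{1+\Xi(\R^2)\}f^0_{G',\bs_i}=f^0_{G,\bs_i}+\phi_{\bs_i}*\nu_m$. Therefore
\[
\sqrt L\,\max_i\E_G\big(\Lambda_i+L^{-1/2}\Delta_i-\Lambda_i'\big)_+\le\|\nu-\sqrt L\nu_m\|+o(1).
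\]
The limit of the right side is arbitrarily small when $(a,v_j,\kappa_j',\varepsilon)$ is close to $(1,\underline s_j,\kappa_j,0)$. A diagonal sequence gives $G_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix $0<\varepsilon<(t-q)/2$. On $\{G\in\CC\}$, put $w_i=U_i-\Lambda_i\in[0,1]$ and $\bar w=m^{-1}\sum_iw_i$. Then
\[
\bar w\le\frac1m\sum_i\min(1,\Delta_i/\sqrt L)+T_m/\sqrt L .
\]
The average on the right has mean $O(L^{-1/2})$ and variance at most $1/m$. For fixed $\delta>0$, let $\Omega=\{G\in\CC,\ \eta+\bar w\le\delta\}$. The coverage bound, Lemma~\ref{basic}(ii) and Proposition~\ref{upper}, with the inequalities of Markov and Chebyshev, give $\PP(\Omega^c)=o(L^{-1/2})$.

On $\Omega$, the function $x\mapsto m^{-1}\sum_i(x-U_i)_+$ is within $\delta$ of $A$. Uniform convergence of integrated distribution functions implies weak convergence. So, by Lemma~\ref{basic}(i), we can choose $\delta$ such that for large $m$ the sum $\sum_i(U_i-q+q/L)\one\{U_i\le x\}$ is negative at $x=t-\varepsilon$ and positive at $x=t+\varepsilon$. The running means of the $U_{(i)}$ are nondecreasing. Hence, on $\Omega$,
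\[
\hat k<m\qquad\text{and}\qquad \hat t:=U_{(\hat k+1)}\in(t-\varepsilon,t+\varepsilon].
\]

Let $w'=m^{-1}\sum_iw_i\one\{\Lambda_i\le\hat t\}$. The maximality of $\hat k$ gives $\sum_id_iU_i\ge(q-q/L)\hat k-1$. Therefore
\[
\frac{\hat k}m(\hat t-q)+\frac qL+\frac1m\ge\frac1m\sum_i(\hat t-U_i)_+\ge\hat A(\hat t)-w'\ge p(\hat t-q)-\eta-w' .
\]
The last step uses $A(x)\ge\E[(x-\Lambda)\one\{\Lambda\le t\}]=p(x-q)$.

Every rejected hypothesis has $\Lambda_i\le\hat t$. So $m^{-1}\sum_id_iw_i=w'-w''$, where $w''=m^{-1}\sum_i(1-d_i)w_i\one\{\Lambda_i\le\hat t\}$. Since $\sum_id_iU_i\le q\hat k$, we obtain on $\Omega$
\begin{equation}\label{path}
\frac1m\sum_id_i(1-\Lambda_i)\ge(1-q)\frac{\hat k}m+w'-w''
\ge\Pi-\frac{1-\hat t}{\hat t-q}\,w'-w''-C(\eta+1/L).
\end{equation}

An index that contributes to $w''$ has $U_i>t-\varepsilon$. Thus either $|\Lambda_i-t|\le2\varepsilon$ or $w_i>\varepsilon$. For every $K>0$ it follows that
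\begin{align*}
\sqrt L\,w'&\le T_m+\frac1m\sum_i\Delta_i\one\{\Lambda_i\le t+\varepsilon\},\\
\sqrt L\,w''&\le T_m+\frac1m\sum_i\Delta_i\big(\one\{|\Lambda_i-t|\le2\varepsilon\}+\one\{\Delta_i>K\}\big)+K\bar w/\varepsilon .
\end{align*}
Take expectations in \eqref{path} over $\Omega$; the left side is nonnegative on $\Omega^c$. Let $m\to\infty$ and then $K\to\infty$. Lemma~\ref{basic}(iii) and Proposition~\ref{upper} give
\[
\limsup\sqrt L\,(\Pi-\Pow_G)\le\frac{1-t+\varepsilon}{t-\varepsilon-q}\,\E[\Delta\one\{\Lambda\le t+\varepsilon\}]+\E[\Delta\one\{|\Lambda-t|\le2\varepsilon\}].
\]
The right side tends to $\lambda D$ as $\varepsilon\to0$.

For the oracle, the same argument with $w_i=0$ and level $q$ gives $\Pow_G\ge\Pi-o(L^{-1/2})$. The reverse inequality follows from \eqref{ident}, because the oracle has $\E(V-qR)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We first show that the suprema over $\mathcal G$ equal the suprema over all priors. Given $\theta\sim G'$, leave its zero coordinates unchanged. Round each nonzero coordinate to a finite grid and add independent normal noise of small variance. The new vector has its law in $\mathcal G$, and almost surely it has the same null status. As the grid fills $\R$ and the variance vanishes, the law of $(\one\{\theta_i\in\N\},Z_i)_{i\le m}$ converges in total variation for fixed $m$. So the assumed error bounds hold at the priors $G_m$ of Proposition~\ref{lower}.

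\textbf{Case (a).}
By Proposition~\ref{lower},
\[
o(L^{-1/2})\ge\E_{G_m}[d_I(\Lambda_I'-q)]\ge\frac{\E_G(V-qR)}m+\frac{\E_G[d_I\Delta_I]}{\sqrt L}-o(L^{-1/2}).
\]
Substituting into \eqref{ident} gives
\[
\sqrt L\,(\Pi-\Pow_G)\ge\lambda\big\{\sqrt L\,\Reg+\E_G[d_I\Delta_I]\big\}-o(1).
\]
By \eqref{minK}, the limit inferior is at least $\lambda D_K$ for every $K$, and hence at least $\lambda D$.

\textbf{Case (b).}
Since $V=R\cdot V/(R\vee1)$,
\[
\E_{G_m}(V-qR)\le(\FDR_{G_m}-q)\,\E_GR+2\,\E_{G_m}|R-\E_GR|\le o(mL^{-1/2}).
\]
The last step uses the total variation bound. Case (a) used its hypothesis only at $G_m$, so its proof applies.

\textbf{Case (c).}
Let $\bar R=R/m$ and $x_0=J(p)/2\in(0,p)$. Put $\Phi=\sum_id_i\Lambda_i/R$ if $\bar R>x_0$, and $\Phi=0$ otherwise. Put $\Gamma(x)=J(p)-J(x)$ for $x>x_0$, and $\Gamma(x)=x_0$ otherwise. By (T) and the continuity of $J$, the function $\Gamma$ is nonnegative and bounded away from zero outside each neighborhood of $p$. We claim that
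\begin{equation}\label{tang}
\frac1m\sum_id_i(1-\Lambda_i)-\lambda p\,\Phi\le J(p)-\Gamma(\bar R)+C\eta .
\end{equation}
If $\bar R\le x_0$, the left side is at most $x_0=J(p)-x_0$. If $\bar R=x>x_0$, then
\[
x(t_x-\Phi)\le\hat A(t_x)\le x(t_x-q_x)+\eta,
\]
so $\Phi\ge q_x-\eta/x_0$. The left side of \eqref{tang} equals $x-(x+\lambda p)\Phi$, which is then at most $J(x)+C\eta$. This proves the claim.

Let $\Theta=\sum_id_i\Delta_i/R$ if $\bar R>x_0$, and $\Theta=0$ otherwise. Proposition~\ref{lower} gives
\[
q+o(L^{-1/2})\ge\FDR_{G_m}\ge\E_G\Phi+L^{-1/2}\E_G\Theta-o(L^{-1/2}).
\]
Combining this with \eqref{tang} and $J(p)=\Pi-\lambda pq$ yields
\begin{equation}\label{last}
\Pow_G\le\Pi-\lambda p\,L^{-1/2}\E_G\Theta-\E_G\Gamma(\bar R)+o(L^{-1/2}).
\end{equation}

It suffices to consider subsequences on which $\Pow_G\to\Pi$. On these, \eqref{last} forces $\bar R\to p$ in probability. Hence
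\[
\E_G(V-qR)/m=(1-q)\E_G\bar R-\Pow_G\to0,
\]
and \eqref{ident} gives $\Reg\to0$. By \eqref{minK}, $\liminf\E_G[d_I\Delta_I]\ge D$. The averages $m^{-1}\sum_i\Delta_i$ are uniformly integrable by Lemma~\ref{basic}(iii), so $\liminf\E_G\Theta\ge D/p$. The theorem now follows from \eqref{last}.
\end{proof}

\end{document}
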